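# The Price of Orthogonalization in Focused Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The focused weighted-average least squares (FWALS) estimator of Yin (2026) orthogonalizes $k$ auxiliary regressors once and replaces $2^k$ model weights by $k$ weights in $[0,1]$. We determine what this costs, and how much is recovered by averaging over several orthogonalizations. The setting is homoskedastic regression with local-to-zero coefficients. The criterion is the worst-case ratio of the asymptotic mean squared error to that of all-subset averaging, both at their optimal non-random weights. With one orthogonalization the ratio is infinite, and it is still of order $k$ if the orthogonalization is tailored to the focus. As $k$ grows, it stays bounded with three orthogonalizations, or with two tailored ones, and not with fewer. A number of orthogonalizations that does not depend on $k$ reduces it to $(\pi/4+1/\pi)^2\approx1.218$, or to an explicit constant $\approx1.077$ with tailoring, up to any given tolerance. Both constants are sharp: any fixed improvement requires exponentially many orthogonalizations, even for well-conditioned designs.

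**Keywords:** Model averaging, Focused information criterion, Orthogonalization, Lower bound

## 1 Introduction

An empirical researcher usually knows which coefficients matter and is less sure which controls belong in the regression. Model averaging responds by combining the estimates from many specifications. The weights may target overall fit, as in Hansen (2007), or a single parameter of interest. The second approach originates in the focused information criterion of Claeskens and Hjort (2003) and the averaging theory of Hjort and Claeskens (2003). Liu (2015) developed it for linear regression, choosing the weights by the asymptotic mean squared error (AMSE) of the focused parameter.

With $k$ auxiliary regressors this requires $2^k$ weights. Yin (2026) avoids them by the orthogonalization of Magnus et al. (2010) and De Luca et al. (2018). The resulting FWALS estimator has one weight in $[0,1]$ per transformed regressor, so it remains a convex combination of least squares estimators. Yin calls the procedure sub-optimal and finds in simulations that its plug-in version is close to all-subset averaging. That paper gives no bound on the sub-optimality. It also uses one particular orthogonalization, although every rotation of it is another.

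We ask how close this approach can come to all-subset averaging when it may use any $m$ orthogonalizations, and hence $m(k+1)$ weights. We assume homoskedastic errors and compare the AMSEs at the optimal non-random weights. The orthogonalizations are either *common* to all focused parameters, as in FWALS, or *focus-specific*. Table 1 gives the best achievable worst-case ratio.

**Table 1.** Worst-case ratio of optimal AMSEs for large $k$

| Number of orthogonalizations | Common | Focus-specific |
|---|---|---|
| $m=1$ | $\infty$ | of order $k$ |
| $m=2$ | at least of order $k$ | bounded |
| $m=3$ | bounded | bounded |
| $m\to\infty$, $\log m=o(k)$ | $\to 1.218\ldots$ | $\to 1.077\ldots$ |
| $m=2^k$ | $1$ | $1$ |

The closest earlier results concern overall fit. Zhu et al. (2023) use one orthogonalization, from a singular value decomposition, and match the all-subset loss under conditions on the dimension and the optimal risk. Peng (2025) studies the limits of all-subset averaging in an orthogonal basis. Cui and Yang (2026) show that small collections of models approximate the all-subset oracle under orthogonality, and retain part of its gain under conditions on a correlated design. Our upper bounds hold for every design and every local parameter. We know of no earlier bound, upper or lower, on this ratio for a focused parameter. The proofs borrow from convex geometry and phase retrieval, as detailed in Section 4.4.

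The paper thus makes two contributions. It constructs an extension of FWALS with $O(k)$ nonnegative weights whose optimal AMSE is never more than 8% above that of all-subset averaging. It also identifies the exact constant at which orthogonalization stops working, with no assumption from complexity theory.

Section 2 states the model, and Section 3 defines the estimator. Section 4 presents the results, Section 5 describes the designs behind the lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 Model Specification

Consider the regression
$$
\mathbf y=X_1\beta_1+X_2\beta_2+\boldsymbol\epsilon
$$
with $N$ observations, $k_1$ core regressors $X_1$, and $k\ge2$ auxiliary regressors $X_2$. Our $k$ is Yin's $k_2$. The focused parameter is a continuously differentiable scalar $\mu(\beta_1)$ with gradient $D\ne0$ at the true value.

For $S\subseteq\{1,\dots,k\}$, let $\hat\beta_{1S}$ be the least squares estimator of $\beta_1$ in the sub-model containing $X_1$ and the auxiliary regressors in $S$. The narrow model is $S=\emptyset$. The all-subset averaging estimator is
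$$
\sum_S w_S\,\mu(\hat\beta_{1S}),\qquad w_S\ge0,\quad\sum_Sw_S=1. \tag{1}
$$

## 3 Averaging over Several Orthogonalizations

Let $M_1=I-X_1(X_1^\top X_1)^{-1}X_1^\top$, $\hat\Xi=(X_1^\top X_1)^{-1}X_1^\top X_2$ and $\hat\Sigma=X_2^\top M_1X_2/N$. An *orthogonalization* is a $k\times k$ matrix $\hat C$ that satisfies $\hat C^\top\hat\Sigma\hat C=I$ and has a non-random probability limit $C$. FWALS uses $\hat C_0=\hat\Lambda(\hat\Lambda\hat\Sigma\hat\Lambda)^{-1/2}$, where $\hat\Lambda$ is diagonal with entries $\hat\Sigma_{jj}^{-1/2}$. Every possible limit is obtained from $\hat C_0O$ with a fixed orthogonal matrix $O$.

Given orthogonalizations $\hat C_1,\dots,\hat C_m$, we estimate the focused parameter by $\mu(\hat\beta_1)$, where
$$
\hat\beta_1=\hat\beta_{1\emptyset}-\hat\Xi\Big(\sum_{i=1}^m\alpha_i\hat C_iW_i\hat C_i^\top\Big)\frac{X_2^\top M_1\mathbf y}{N}. \tag{2}
$$
Here $\alpha_i\ge0$, $\sum_i\alpha_i=1$, and each $W_i$ is diagonal with entries in $[0,1]$. FWALS is the case $m=1$, $\hat C_1=\hat C_0$.

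The estimators (2) are exactly the weighted averages of the $m2^k$ sub-model estimators formed from the transformed regressors $X_2\hat C_i$. Minimizing the AMSE over them is a convex quadratic program in the $m(k+1)$ variables $(\alpha_i,\alpha_iW_i)$.

## 4 The Asymptotic Risk of Orthogonalized Averaging

We use Yin's assumptions with homoskedastic errors, and normalize the error variance to one.

**Assumption 1** (Local coefficients). $\beta_2=\delta/\sqrt N$.

**Assumption 2** (Design). $X^\top X/N\to_pQ$, where $X=[X_1\;X_2]$ and $Q$ is positive definite with blocks $Q_{ij}$.

**Assumption 3** (Homoskedastic limit). $X^\top\boldsymbol\epsilon/\sqrt N\to_dR\sim\mathrm N(0,Q)$.

The limit in $N$ is taken with the dimensions fixed. Statements about large $k$ concern the resulting AMSE.

### 4.1 Asymptotic Mean Squared Error

Let $\Xi=Q_{11}^{-1}Q_{12}$ and $\Sigma=Q_{22}-Q_{21}\Xi$. Choose a square matrix $A$ with $A^\top A=\Sigma$, and put
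$$
\theta=A\delta,\qquad v=A^{-\top}\Xi^\top D,\qquad\tau^2=D^\top Q_{11}^{-1}D.
$$
Let $\Pi_S$ be the orthogonal projection onto the span of the columns of $A$ indexed by $S$. An orthogonalization corresponds to the orthogonal matrix $U=AC$, that is, to an orthonormal basis $u_1,\dots,u_k$. It determines the box
$$
\mathcal B_U=\Big\{\sum_jw_j(u_j^\top v)u_j:\ w\in[0,1]^k\Big\}.
$$
The next lemma restates the limit theory of Hjort and Claeskens (2003), Liu (2015) and Yin (2026) in these coordinates. We write $|\cdot|$ for the Euclidean norm.

**Lemma 1.** *Under Assumptions 1–3 and with non-random weights, the estimators (1) and (2) have*
$$
\mathrm{AMSE}(a;\theta)=\tau^2+\{(v-a)^\top\theta\}^2+|a|^2. \tag{3}
$$
*As the weights vary, $a$ ranges over $\mathcal F=\operatorname{conv}\{\Pi_Sv\}$ for (1), and over $\mathcal W=\operatorname{conv}\bigcup_i\mathcal B_{U_i}$ for (2).*

The narrow model is $a=0$ and the full model is $a=v$. Define
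$$
L=\sup_\theta\frac{\min_{a\in\mathcal W}\mathrm{AMSE}(a;\theta)}{\min_{a\in\mathcal F}\mathrm{AMSE}(a;\theta)}.
$$
For FWALS, the numerator is the AMSE at the optimal weights of Yin (2026, Section 4.1). The two columns of Table 1 are
$$
\Gamma_{\rm com}(k,m)=\sup_Q\ \inf_{C_1,\dots,C_m}\ \sup_DL,\qquad
\Gamma_{\rm foc}(k,m)=\sup_{Q,D}\ \inf_{C_1,\dots,C_m}L,
$$
where $k_1$ is unrestricted. In both cases the orthogonalizations may depend arbitrarily on the design. If $v=0$ then $L=1$. Otherwise we rescale $D$ so that $|v|=1$.

All our upper bounds come from one geometric fact. For $\gamma\ge0$, define the *spindle*
$$
\mathcal S_\gamma=\{pv+b:\ b\perp v,\ |b|^2+\gamma|b|\le p(1-p)\}.
$$
This is the convex body obtained by revolving a circular arc from $0$ to $v$ about its chord.

**Lemma 2.** *For every $a\in\mathbb R^k$ there is $\lambda\in[0,1]$ such that $a'=\lambda a+(1-\lambda)v$ lies in $\mathcal S_\gamma$ and $|a'|^2\le(1+\gamma^2)|a|^2$. Consequently,*
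$$
\mathrm{AMSE}(a';\theta)\le(1+\gamma^2)\,\mathrm{AMSE}(a;\theta)\quad\text{for all }\theta, \tag{4}
$$
*and $\mathcal W\supseteq\mathcal S_\gamma$ implies $L\le1+\gamma^2$.*

### 4.2 One, Two and Three Orthogonalizations

**Theorem 1.** *Under Assumptions 1–3, $\Gamma_{\rm com}(k,1)=\infty$ for every $k\ge2$. There are absolute constants $c,K,k_0>0$ such that, for $k\ge k_0$,*
$$
\Gamma_{\rm com}(k,2)\ge ck,\qquad\Gamma_{\rm com}(k,3)\le K,
$$
$$
ck\le\Gamma_{\rm foc}(k,1)\le k,\qquad\Gamma_{\rm foc}(k,2)\le K.
$$

Thus no better choice of a single orthogonalization repairs FWALS, while doubling or tripling the number of weights makes the loss independent of the dimension. Since $v\in\mathcal W$, the ratio $L$ never exceeds the ratio of the full-model variance to the narrow-model variance. Large losses therefore occur only where averaging has much to offer.

### 4.3 The Limit of Orthogonalization

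Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $\kappa=\max_t\phi(t)^2/\bar\Phi(t)\approx0.4049$. Define
$$
\Gamma^*_{\rm com}=\Big(\frac\pi4+\frac1\pi\Big)^2\approx1.218,\qquad
\Gamma^*_{\rm foc}=1+\frac{4(1-\kappa)^3}{27\kappa}\approx1.077.
$$

**Theorem 2.** *Under Assumptions 1–3, for every $\varepsilon>0$ there is $m_\varepsilon$ such that, for all $k\ge2$ and $m\ge m_\varepsilon$,*
$$
\Gamma_{\rm com}(k,m)\le\Gamma^*_{\rm com}+\varepsilon,\qquad\Gamma_{\rm foc}(k,m)\le\Gamma^*_{\rm foc}+\varepsilon.
$$

In the common case, the proof takes $\hat C_i=\hat C_0O_i$ with rotations $O_i$ drawn at random once, independently of the design. Equal weights $\alpha_i=1/m$ suffice. In the focus-specific case, the rotations also depend on the direction of $v$.

**Theorem 3.** *Under Assumptions 1–3, for every $\varepsilon>0$ there are $c_\varepsilon,K_\varepsilon>0$ such that, for all $k\ge K_\varepsilon$ and $m\le\exp(c_\varepsilon k)$,*
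$$
\Gamma_{\rm com}(k,m)\ge\Gamma^*_{\rm com}-\varepsilon,\qquad\Gamma_{\rm foc}(k,m)\ge\Gamma^*_{\rm foc}-\varepsilon.
$$
*These bounds remain true when the condition number of $Q$ and $|\delta|$ are restricted to be at most $K_\varepsilon$, and the denominator of $L$ is replaced by the AMSE of the best single sub-model.*

Together, Theorems 2 and 3 give the fourth row of Table 1. Once $m$ is a large constant, almost nothing more is gained until $m$ is exponential in $k$. The exponential order is correct. Applying Gram–Schmidt with the regressors in $S$ first gives a box containing $\Pi_Sv$, so $2^k$ orthogonalizations yield $L\le1$, with equality at $\theta=0$.

**Remark 1.** The optimal weights depend on the unknown $\delta$, but the upper bounds say more than a comparison of oracles. They are all proved through (4), where $a'$ does not depend on $\delta$. They therefore also hold for weights that minimize the maximum AMSE over any given set of $\delta$, or the average AMSE under any given prior.

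**Remark 2.** Yin (2026, Remark 2) raises the question of comparing the AMSE over a restricted candidate set with that over the full set. Any nested sequence of sub-models lies in one Gram–Schmidt box. Hence Theorem 3 covers every candidate set formed from at most $\exp(c_\varepsilon k)$ sub-models, nested sequences or orthogonalizations chosen from $(Q,D)$.

### 4.4 Comparison with Related Approaches

Charkhi et al. (2016) average over singleton models with weights that may be negative. If no column of $A$ is orthogonal to $v$, such combinations of the narrow and singleton models reach every $a\in\mathbb R^k$. Yin keeps the weights in $[0,1]$ for stability and interpretation. Because (4) holds for every $a$, our two constants are also the exact worst-case price of that restriction relative to unrestricted linear weights, for $m$ in the fourth row of Table 1.

Several ingredients of the proofs are known:

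- The ball $\mathcal S_0$ is the ellipsoid bound of Chamberlain and Leamer (1976) in our coordinates.
- The bounded entries of Table 1 rest on a variant of the theorem of Kashin (1977) that the convex hull of two rotated cubes can be within a constant factor of a ball.
- Averaging a bounded number of random rotations is the method of Bourgain et al. (1988).
- The width of a box, $\sum_j|u_j^\top v||u_j^\top z|$, is the stability functional of real phase retrieval (Eldar and Mendelson 2014). Its mean $2/\pi$ on orthonormal pairs also underlies the optimal condition number in Peng, Han and Huang (2025).
- The curve $(\bar\Phi(t),\phi(t))$ bounds the Gaussian lift zonoid (Koshevoy and Mosler 1998), and $2\kappa$ is the efficiency of the optimal three-group classification in Cox (1957).

What is new is the reduction of the AMSE comparison to spindles, the two constants, and designs whose sub-models attain them.

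## 5 Least Favorable Designs

### 5.1 Basic Design

Any nonsingular $A$ and any $\tau>0$ can be realized by a regression. Take $k_1=k$ and
$$
Q_{11}=\tau^{-2}I,\qquad Q_{12}=\tau^{-2}A,\qquad Q_{22}=(1+\tau^{-2})A^\top A. \tag{5}
$$
Then $\Xi=A$, $\Sigma=A^\top A$ and $v=D$, and every unit $D$ has narrow-model variance $\tau^2$. The condition number of $Q$ is bounded in terms of $\tau$, $\|A\|$ and $\|A^{-1}\|$.

A given $v$ can also be realized with $k_1=1$, by taking $Q_{11}=\tau^{-2}$, $\Xi=v^\top A$, $\Sigma=A^\top A$ and $D=1$. One core regressor therefore suffices for the focus-specific lower bounds. It suffices for the common ones if the orthogonalizations depend only on $\Sigma$, as in FWALS.

### 5.2 Grid Design

Theorem 3 needs a design whose sub-models approximate most hyperplanes in a space of dimension proportional to $k$.

Fix $\eta\in(0,1/2)$ and put $T=4\eta^{-3}$. Let $\mathcal G=\eta\mathbb Z\cap[-T,T]$ have $\ell$ elements, and let $n=\lfloor(k-1)/\ell\rfloor\ge1$. In $\mathbb R^k$, take orthonormal vectors $e_0,e_1,\dots,e_n$ and $f_{ic}$, for $1\le i\le n$ and $c\in\mathcal G\setminus\{0\}$. Set $f_{i0}=0$. The columns of $A$ are
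$$
e_0\qquad\text{and}\qquad e_i-\frac c{\sqrt n}\,e_0+\eta f_{ic}\quad(1\le i\le n,\ c\in\mathcal G), \tag{6}
$$
together with an orthonormal basis of the remaining dimensions. Let $E=\operatorname{span}(e_1,\dots,e_n)$ and $E^+=E\oplus\mathbb Re_0$.

**Lemma 3.** *For the design (6), $\|A\|$ and $\|A^{-1}\|$ are bounded in terms of $\eta$ alone. Let $b$ be uniform on a centered sphere in $E$ of radius at most $1/\eta$, and let $\nu=(e_0+b)/|e_0+b|$. With probability at least $3/4$, some sub-model $S$ satisfies*
$$
|\Pi_Sv-(v-\nu\nu^\top v)|\le3\eta\quad\text{for all unit }v\in E^+.
$$

## 6 Concluding Remarks

Under homoskedasticity, the optimal AMSE of FWALS can exceed that of all-subset averaging by an arbitrary factor. The cause is the use of a single orthogonalization. A bounded number of them reduces the worst-case excess to below 22%, or below 8% if they are tailored to the focus. No subexponential number improves on the constants $\Gamma^*_{\rm com}$ and $\Gamma^*_{\rm foc}$ in the limit.

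These results concern non-random weights. They do not bound the risk of plug-in weights, which remain random in the limit, and so they do not conflict with Yin's simulations. We have not optimized $K$ or $m_\varepsilon$, and we have not determined the exact order of $\Gamma_{\rm com}(k,2)$. Heteroskedastic errors change the variance term in (3) and are not covered.

## Appendix A

We use four standard facts.

**(F1)** A subset of a ball of radius $\rho$ in $\mathbb R^n$ contains an $\eta$-net of itself with at most $(1+2\rho/\eta)^n$ points.

**(F2)** If $G\sim\mathrm N(0,I_n/n)$ and $f$ is $1$-Lipschitz, then $\Pr\{f(G)>\mathbb Ef(G)+t\}\le e^{-nt^2/2}$ (Boucheron et al. 2013, Theorem 5.6).

**(F3)** If $O_1,\dots,O_m$ are independent and uniform on $SO(n)$ and $f$ is $2$-Lipschitz in the Frobenius norm, then $\Pr\{|m^{-1}\sum_if(O_i)-\mathbb Ef(O_1)|>t\}\le2e^{-cmnt^2}$ for an absolute $c>0$ (Vershynin 2018, Theorems 5.2.7 and 2.6.2).

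**(F4)** If $Y^\top Y\succeq I$ and $\|Y-Y'\|\le\eta<1$, the projections onto the two column spaces satisfy $\|\Pi-\Pi'\|\le\eta$. Indeed, the ranks agree, so $\|\Pi-\Pi'\|=\|(I-\Pi')\Pi\|$, and every unit vector $Y\xi$ is within $\eta$ of $Y'\xi$.

**Proof of Lemma 1.** Put $\xi=A^{-\top}(R_2-\Xi^\top R_1)$. By Assumption 3, $\xi\sim\mathrm N(0,I)$ is independent of $R_1$. Moreover,
$$
\sqrt N(\hat\beta_{1\emptyset}-\beta_1)\to_d\Xi\delta+Q_{11}^{-1}R_1,\qquad X_2^\top M_1\mathbf y/\sqrt N\to_dA^\top(\theta+\xi)
$$
jointly. Let $\hat\beta_1=\hat\beta_{1\emptyset}-\hat\Xi\hat ZX_2^\top M_1\mathbf y/N$, where $\hat Z\to_pZ$ and $Z$ is symmetric. Since $D^\top\Xi=v^\top A$, the delta method gives
$$
\sqrt N\{\mu(\hat\beta_1)-\mu(\beta_1)\}\to_dD^\top Q_{11}^{-1}R_1+(v-a)^\top\theta-a^\top\xi,\qquad a=AZA^\top v.
$$
The second moment of this limit is (3). For (2), $AZA^\top=\sum_i\alpha_iU_iW_iU_i^\top$. For sub-model $S$, $Z$ is $\Sigma_{SS}^{-1}$ padded with zeros, so $AZA^\top=\Pi_S$. The convergence is joint over $S$ and the limit is affine in $a$, which gives the claim for (1). ∎

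**Proof of Lemma 2.** If $a\in\mathcal S_\gamma$, take $\lambda=1$. Otherwise write $a=v-\rho_1d$, where $\rho_1>0$, $d=v\cos\varphi-e\sin\varphi$, $\varphi\in[0,\pi]$, and $e\perp v$ is a unit vector. For $\rho>0$, substitution gives
$$
v-\rho d\in\mathcal S_\gamma\iff\rho\le\rho_0:=\cos\varphi-\gamma\sin\varphi, \tag{7}
$$
with equality in the constraint defining $\mathcal S_\gamma$ exactly when $\rho=\rho_0$. For every real $\rho$,
$$
|v-\rho d|^2=\sin^2\varphi+(\cos\varphi-\rho)^2. \tag{8}
$$
If $\rho_0>0$, take $\lambda=\rho_0/\rho_1<1$. Then $|a'|^2=(1+\gamma^2)\sin^2\varphi\le(1+\gamma^2)|a|^2$.

If $\rho_0\le0$, take $\lambda=0$, so $|a'|=1$. Either $\cos\varphi\le0$ and $|a|\ge1$, or $0<\cos\varphi\le\gamma\sin\varphi$ and $1\le(1+\gamma^2)\sin^2\varphi\le(1+\gamma^2)|a|^2$.

Finally, $v-a'=\lambda(v-a)$, so the squared bias does not increase. This gives (4). ∎

**Proof of Lemma 3.** Let $A_0$ be $A$ without the terms $-ce_0/\sqrt n$. It is block diagonal, with an identity block and $n$ copies of one nonsingular block that depends only on $\eta$. We have $A=(I-e_0\omega^\top)A_0$ with $\omega=\sum_{i,c}cf_{ic}/(\eta\sqrt n)$. Here $|\omega|\le T\sqrt\ell/\eta$ and $(I-e_0\omega^\top)^{-1}=I+e_0\omega^\top$. This proves the first claim.

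Obtain $b'$ by clipping each coordinate of $b$ to $[-T/\sqrt n,T/\sqrt n]$. Since $\mathbb Eb_i^4\le3\eta^{-4}/n^2$,
$$
\mathbb E|b-b'|^2\le\sum_i\frac n{T^2}\,\mathbb Eb_i^4\le\frac{3\eta^2}{16}.
$$
So $|b-b'|\le\eta$ with probability at least $3/4$. Let $\nu'=(e_0+b')/|e_0+b'|$. Normalization is $1$-Lipschitz on vectors of norm at least one, so on this event $\|\nu\nu^\top-\nu'\nu'^\top\|\le|\nu-\nu'|\le\eta$.

Choose $c_i\in\mathcal G$ within $\eta$ of $\sqrt n\,b_i'$, and let $S=\{(i,c_i):i\le n\}$. The matrix $Y$ with columns $e_i-b_i'e_0$ satisfies $Y^\top Y\succeq I$, and its columns span the orthogonal complement of $\nu'$ in $E^+$. It differs from the submatrix of $A$ indexed by $S$ by at most $2\eta$ in operator norm. Now apply (F4). ∎

**Widths.** For a compact convex set $\mathcal A$ symmetric about $v/2$, let $H_{\mathcal A}(z)=2\max_{a\in\mathcal A}z^\top(a-v/2)$. One such set contains another exactly when its width is at least as large in every direction. The width of $\mathcal B_U$ is
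$$
H_U(v,z)=\sum_j|u_j^\top v|\,|u_j^\top z|\ \ge\ |v^\top z|,
$$
and $H_{\mathcal W}(z)=\max_iH_{U_i}(v,z)$. By Cauchy–Schwarz, for arbitrary vectors,
$$
|H_U(v,z)-H_U(v',z')|\le|v-v'|\,|z|+|v'|\,|z-z'|. \tag{9}
$$

For unit $z$, write $x=|v^\top z|$ and $s=\sqrt{1-x^2}$. The width of $\mathcal S_\gamma$ is
$$
H_\gamma(z)=\max\{x(1-2p)+2sh:\ 0\le p\le\tfrac12,\ h\ge0,\ h^2+\gamma h\le p(1-p)\}. \tag{10}
$$
With $r=\sqrt{1+\gamma^2}$, the last constraint reads $(1-2p)^2+(2h+\gamma)^2\le r^2$. The maximizer over this disc has $2h=rs-\gamma$. If this is negative, the constrained maximum has $h=0$. Hence
$$
H_\gamma(z)=\begin{cases}r-\gamma s,&s\ge\gamma/r,\\x,&s\le\gamma/r.\end{cases} \tag{11}
$$

**Lemma 4.** *Let $\mathcal A$ be compact, convex and symmetric about $v/2$, with $0\in\mathcal A$.*

*(a) If $H_{\mathcal A}\ge c_0$ on the unit sphere, where $0<c_0\le1$, then $\mathcal A\supseteq\mathcal S_\gamma$ with $1+\gamma^2=c_0^{-2}$.*

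*(b) For $\gamma'>\gamma\ge0$ there is $\eta_0=\eta_0(\gamma,\gamma')>0$ such that $H_{\mathcal A}\ge H_\gamma-\eta_0$ on the unit sphere implies $\mathcal A\supseteq\mathcal S_{\gamma'}$.*

*Proof.* Since $0,v\in\mathcal A$, we have $H_{\mathcal A}\ge x$. So only the first case of (11) needs checking. For (a), $s\ge\gamma/r$ gives $r-\gamma s\le1/r=c_0$. For (b), let $r'=\sqrt{1+\gamma'^2}$. If $s\ge\gamma'/r'$, then also $s\ge\gamma/r$, and
$$
H_\gamma-H_{\gamma'}=r-r'+(\gamma'-\gamma)s\ge\frac{rr'-1-\gamma\gamma'}{r'}=:\eta_0.
$$
This is positive by Cauchy–Schwarz. ∎

**Lemma 5.** *There is an absolute $c_0\in(0,1)$ with the following properties for $k\ge24$. Some three orthonormal bases satisfy $\max_iH_{U_i}(v,z)\ge c_0$ for all unit $v,z$. For each unit $v$, some two bases satisfy this for all unit $z$.*

*Proof.* Fix an orthonormal pair $(v,z)$ and $\eta\in(0,1)$, and let $U$ be uniform on $O(k)$. The pair $(U^\top v,U^\top z)$ has the law of the Gram–Schmidt pair $(f,f')$ of independent standard normal vectors
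$$
g=r_{11}f,\qquad g'=r_{12}f+r_{22}f'.
$$
Here $r_{11}^2\sim\chi^2_k$, $r_{22}^2\sim\chi^2_{k-1}$, $r_{12}\sim\mathrm N(0,1)$ and $(f,f')$ are independent.

The event $\{r_{11},r_{22}\le2\sqrt k,\ |r_{12}|\le\eta\}$ has probability at least $(3/4)^2\cdot2\phi(1)\eta\ge\eta/4$. On it, $\sum_j|f_jf_j'|\le\eta$ implies $\sum_j|g_jg_j'|\le6k\eta$. Markov's inequality and $e^{-t}\le t^{-3/4}$ give
$$
\Pr\{H_U(v,z)\le\eta\}\le\frac4\eta\,e^{6k}\big(\mathbb Ee^{-|g_1g_1'|/\eta}\big)^k\le\frac4\eta\,(K_1\eta^{3/4})^k,
$$
where $K_1=e^6\,\mathbb E|g_1g_1'|^{-3/4}<\infty$.

By (F1), the orthonormal pairs have an $\eta/4$-net in $\mathbb R^{2k}$ of size at most $(13/\eta)^{2k}$. Take three independent bases. The probability that all three widths are at most $\eta$ at some net point is at most
$$
K_2^k\,\eta^{k/4-3}\le(K_2\eta^{1/8})^k
$$
for an absolute $K_2$. This is below one for a small absolute $\eta$. By (9), some three bases then have $\max_iH_{U_i}\ge\eta/2$ on all orthonormal pairs. For fixed $v$, the net has at most $(9/\eta)^k$ points, and two bases give the bound $K_3^k\eta^{k/2-2}$, with the same conclusion.

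A general unit vector is $z=\pm xv+se$ with $e\perp v$ a unit vector. If $x\ge\eta/8$, every width is at least $\eta/8$. Otherwise the largest width is at least $s\eta/2-x\ge\eta/4$. Take $c_0=\eta/8$. ∎

**Proof of Theorem 1.** *Upper bounds.* Lemmas 5, 4(a) and 2 give the two bounds by $K=c_0^{-2}$. For $\Gamma_{\rm foc}(k,1)\le k$, choose a basis with $u_j^\top v=k^{-1/2}$ for all $j$. Then $H_U(v,z)\ge k^{-1/2}$ for unit $z$, and Lemmas 4(a) and 2 apply.

*One common orthogonalization.* Use (5) with any $A$ whose columns are not mutually orthogonal, and let $U$ be any basis. Some column $A_j$ is not a multiple of a basis vector. So there is a basis vector $v$ that is neither parallel nor orthogonal to $A_j$. For this focus, $\mathcal B_U$ is the segment $[0,v]$, while $\Pi_{\{j\}}v=pv+he$ with $h>0$ and a unit $e\perp v$.

Let $\theta=v+Be$. Every $a=wv$ has AMSE $\tau^2+(1-w)^2+w^2\ge\tau^2+1/2$. Now put weight $1/(p+Bh)$ on the sub-model $\{j\}$ and the rest on the narrow model. The bias is zero, and the AMSE tends to $\tau^2$ as $B\to\infty$. Hence $L\ge1+1/(2\tau^2)$ for every $U$, and $\tau$ is arbitrary.

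*The lower bounds of order $k$.* Let $k$ be large, let $n=\lfloor k/3\rfloor\ge k/4$, and let $E\subset\mathbb R^k$ be an $n$-dimensional subspace with projection $\Pi_E$. Take bases $V_1,V_2,V_3$ of $E$ from Lemma 5. Let $[F_2\;F_3\;F_0]$ be an orthonormal basis of $E^\perp$, where $F_2$ and $F_3$ have $n$ columns each. Use (5) with $\tau^2=1/k$ and
$$
A=[\,V_1\quad V_2+\eta F_2\quad V_3+\eta F_3\quad F_0\,],\qquad\eta=c_0/48.
$$
We claim that $L\ge ck$ for every single basis $U$ and every unit $v$ with $|\Pi_Ev|\ge1/2$.

Choose signs so that $v_j=u_j^\top v\ge0$. Since $\sum_j|\Pi_Eu_j|^2=n$, at least $k/8$ indices have $|\Pi_Eu_j|^2\ge1/8$. Since $\sum_j\{v_j^2+(u_j^\top\Pi_Ev)^2\}\le2$, one of these has both $v_j$ and $|u_j^\top\Pi_Ev|$ at most $4/\sqrt k$. Fix this $j$. As $\Pi$ ranges over the projections onto subsets of a single $V_i$,
$$
\max_\Pi u_j^\top\Pi v=\tfrac12\Big\{u_j^\top\Pi_Ev+\max_iH_{V_i}(\Pi_Ev,\Pi_Eu_j)\Big\}\ge\frac{c_0}{12}-\frac2{\sqrt k}.
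$$
By (F4), for large $k$ some sub-model has $u_j^\top\Pi_Sv\ge c_0/24$.

Take $\theta=v+\sqrt k\,u_j$. Then $1\le\theta^\top v\le5$ and $\theta^\top\Pi_Sv\ge c_0\sqrt k/24$. Put weight $\theta^\top v/\theta^\top\Pi_Sv\le120/(c_0\sqrt k)$ on $S$ and the rest on the narrow model. The bias is zero and the AMSE is $O(1/k)$.

In contrast, let $a\in\mathcal B_U$ have weights $w$, and put $p=v^\top a\in[0,1]$. Then
$$
(v-a)^\top\theta=1-p+\sqrt k\,(1-w_j)v_j\ge1-p,\qquad|a|\ge p.
$$
So its AMSE is at least $1/2$, which proves the claim.

Taking any unit $v\in E$ gives $\Gamma_{\rm foc}(k,1)\ge ck$. Given two common bases, the first contains a vector $v$ with $|\Pi_Ev|^2\ge n/k\ge1/4$. For that focus the first box is $[0,v]$, which lies in the second box. The claim then gives $\Gamma_{\rm com}(k,2)\ge ck$. ∎

**Proof of Theorem 2.** Write $\Gamma^*=1+\gamma^2$, so that in the two cases
$$
\gamma_{\rm com}=\frac\pi4-\frac1\pi,\qquad\gamma_{\rm foc}=\Big\{\frac{4(1-\kappa)^3}{27\kappa}\Big\}^{1/2}.
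$$
Adding bases only enlarges $\mathcal W$. By Lemmas 4(b) and 2, it therefore suffices to achieve $H_{\mathcal W}\ge H_\gamma-3\eta$ on the unit sphere, for each $\eta\in(0,1)$, with a number of bases that depends only on $\eta$.

*Sampling.* Let $U$ be a random basis of one of two kinds:

- (a) uniform on $SO(k)$;
- (b) $OU_0$, where $U_0$ is fixed and $O$ is uniform among the rotations fixing $v$, with $k\ge3$.

By (9), $H_U(v,z)$ is a $2$-Lipschitz function of the rotation. Apply (F3) with $t=\eta/2$ at each $z$ in an $\eta/8$-net of the sphere, and in case (a) also at each $v$ in that net. There are at most $(17/\eta)^{2k}$ such points. A union bound and (9) show that, once $m$ exceeds an absolute multiple of $\eta^{-2}\log(2/\eta)$, some realizations $U_1,\dots,U_m$ satisfy
$$
\frac1m\sum_iH_{U_i}(v,z)\ge\mathbb EH_U(v,z)-\eta \tag{12}
$$
for all unit $z$, and in case (a) for all unit $v$. The left side is the width of $m^{-1}\sum_i\mathcal B_{U_i}\subseteq\mathcal W$.

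*Common orthogonalizations.* In case (a), each $u_j$ is uniform on the sphere. With $g\sim\mathrm N(0,I_k)$,
$$
\mathbb EH_U(v,z)=\mathbb E|g^\top v||g^\top z|=\frac2\pi(s+x\arcsin x).
$$
By Lemma 6 in Appendix B, this is at least $H_{\gamma_{\rm com}}(z)$. Together with (12), this proves the first bound.

*Focus-specific orthogonalizations.* Fix $q\in[0,1]$ and $t\ge0$, and choose $U_0$ with
$$
u_1^\top v=\sqrt{1-q},\qquad u_j^\top v=\sqrt{q/(k-1)}\quad(j\ge2).
$$
Let $g\sim\mathrm N(0,I_k)$, and let $e$ be its normalized projection onto $v^\perp$. The random point
$$
a=\sum_{j\ge2}\mathbf 1\{u_j^\top g>t\}(u_j^\top v)u_j
$$
lies in $\mathcal B_{U_0}$. As $k\to\infty$, we have $|e-g/\sqrt k|\to_p0$. The law of large numbers then gives
$$
v^\top a\to_p p:=q\bar\Phi(t),\qquad e^\top a\to_p h:=\sqrt q\,\phi(t).
$$
Both variables are bounded by one, so their means converge too.

In case (b), $H_U(v,z)$ has the law of $H_{U_0}(v,-xv+se)$, which is at least $x(1-2v^\top a)+2s\,e^\top a$. Hence, uniformly in unit $z$,
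$$
\mathbb EH_U(v,z)\ge x(1-2p)+2sh-o(1). \tag{13}
$$

Lemma 7 in Appendix B gives a continuous curve of such pairs $(p,h)=(p,J(p))$, $0\le p\le1/2$, with $J^2+\gamma_{\rm foc}J\ge p(1-p)$. By (10),
$$
H_{\gamma_{\rm foc}}(z)\le\max_p\{x(1-2p)+2sJ(p)\}.
$$
A finite grid of values of $p$, depending only on $\eta$, attains this maximum to within $\eta$ for every $z$. Apply (12) and (13) at each grid point and pool the bases. This gives $H_{\mathcal W}\ge H_{\gamma_{\rm foc}}-3\eta$ for all $k$ above some $k(\eta)$.

For $k\le k(\eta)$, take an $\eta$-net of the sphere with at most $(3/\eta)^{k(\eta)}$ points. For each net point $z'$, choose a basis containing the directions of the nonzero vectors among $v+z'$ and $v-z'$, which are orthogonal. Then $|u_j^\top v|=|u_j^\top z'|$ for all $j$, so $H_U(v,z')=1$. Hence $H_{\mathcal W}\ge1-\eta\ge H_{\gamma_{\rm foc}}-\eta$. ∎

**Proof of Theorem 3.** Use (5) with the grid design (6). The constants $\eta$, $\tau$ and $B$ are chosen at the end. Let $G,G'$ be independent $\mathrm N(0,I_n/n)$ vectors in $E$. Define an orthonormal pair $(v,e)$, a point $\zeta$ and a direction $z$ as follows.

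- *Common case.* The pair $(v,e)$ is the Gram–Schmidt pair of $(G,G')$. Put $\zeta=v/2+e/\pi$ and $z=e$.
- *Focus-specific case.* The focus $v=e_0$ is fixed, and $e=G/|G|$. With $p_*=(1-\kappa)/3$ and $\lambda=\frac12\sqrt{\kappa/p_*}$, put $\zeta=p_*v+\sqrt{\kappa p_*}\,e$ and $z=e-\lambda v$.

In each case, $\zeta$ satisfies the constraint defining $\mathcal S_\gamma$ with equality, for the corresponding $\gamma$. Also $z^\top\zeta>0\ge z^\top v$. By (7),
$$
\zeta=v-\rho_0d,\qquad d=v\cos\varphi-e\sin\varphi,\qquad\rho_0=\cos\varphi-\gamma\sin\varphi>0,
$$
where $\varphi\in(0,\pi/4)$ is a numerical constant. Fix any bases $U_1,\dots,U_m$ with $m\le e^{n\eta^2/4}$. They do not depend on $(G,G')$.

*Step 1: all boxes lie in a half-space.* We show that, with probability tending to one as $n\to\infty$, uniformly over the bases,
$$
z^\top a\le z^\top\zeta+3\eta\qquad\text{for all }a\in\mathcal W. \tag{14}
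$$
For one basis $U$, let $\sigma_j^2=\operatorname{Var}(u_j^\top G)$. Then $\sum_j\sigma_j^2=1$.

In the common case, $\max_{a\in\mathcal B_U}e^\top a=H_U(v,e)/2$. The conditional mean
$$
\mathbb E\{H_U(G,G')\mid G\}=\sqrt{2/\pi}\sum_j\sigma_j|u_j^\top G|
$$
is $1$-Lipschitz in $G$ and has mean $2/\pi$. Given $G$ with $|G|\le2$, the function $H_U(G,\cdot)$ is $2$-Lipschitz. Two applications of (F2) give
$$
\Pr\{H_U(G,G')>2/\pi+3\eta,\ |G|\le2\}\le2e^{-n\eta^2/2}.
$$
With probability tending to one, $|G-v|\le\eta$ and $|G'-e|\le\eta$. Then $|G|\le2$, and (9) gives $H_U(v,e)\le H_U(G,G')+3\eta$ for every $U$. A union bound over the $m$ bases proves (14).

In the focus-specific case, put $v_j=u_j^\top v$ and
$$
f(G)=\max_{a\in\mathcal B_U}(G-\lambda v)^\top a=\sum_j\big(v_j\,u_j^\top G-\lambda v_j^2\big)_+.
$$
This is $1$-Lipschitz because $|a|\le1$. Terms with $\sigma_jv_j=0$ vanish almost surely. For the others, put $t_j=\lambda|v_j|/\sigma_j$. The mean of the $j$th term is
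$$
|v_j|\sigma_j\phi(t_j)-\lambda v_j^2\bar\Phi(t_j)\le\frac{\sigma_j^2\phi(t_j)^2}{4\lambda\bar\Phi(t_j)}\le\frac{\kappa\sigma_j^2}{4\lambda},
$$
where the first inequality completes the square. So $\mathbb Ef(G)\le\kappa/(4\lambda)=z^\top\zeta$, whatever the basis. Now (F2), a union bound and $|G-e|\to_p0$ prove (14).

*Step 2: one sub-model is good.* Apply Lemma 3. In the focus-specific case take $b=-e\tan\varphi$, so that $\nu=d$. In the common case $d$ is uniform on the unit sphere of $E$, and we take $b=d/\eta$, so that $|\nu-d|\le\eta$. With probability at least $3/4$, some $S$ has
$$
|\Pi_Sv-(v-d\cos\varphi)|\le4\eta. \tag{15}
$$
For large $n$, fix an outcome on which both (14) and (15) hold. Put $\theta=B(v\sin\varphi+e\cos\varphi)$, which is orthogonal to $d$. By (8) and (15),
$$
\mathrm{AMSE}(\Pi_Sv;\theta)\le\tau^2+16B^2\eta^2+(\sin\varphi+4\eta)^2. \tag{16}
$$

*Step 3: no point of the half-space is as good.* Projecting $a\in\mathcal W$ onto $\operatorname{span}(v,e)$ preserves (14) and the bias, and does not increase $|a|$. Therefore $\mathrm{AMSE}(a;\theta)\ge\Psi(B,\eta)$, where
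$$
\Psi(B,\eta)=\min\big\{\{(v-a)^\top\theta\}^2+|a|^2:\ a\in\operatorname{span}(v,e),\ z^\top a\le z^\top\zeta+3\eta\big\}.
$$
This planar problem does not depend on $k$ or on the outcome.

The point $\zeta$ is feasible, with zero bias and $|\zeta|\le1$. So the minimizers have norm and absolute bias at most one. As $B\to\infty$ and $\eta\to0$, each of their limit points thus has the form $v-\rho d$, with
$$
z^\top(v-\rho d)\le z^\top(v-\rho_0d).
$$
Since $-z^\top d=z^\top(\zeta-v)/\rho_0>0$, this forces $\rho\le\rho_0$. By (8),
$$
\liminf_{B\to\infty,\ \eta\to0}\Psi(B,\eta)\ge(1+\gamma^2)\sin^2\varphi. \tag{17}
$$

Choose $B$ large, and then $\eta$ and $\tau$ small, all depending only on $\varepsilon$. By (16) and (17),
$$
\frac{\min_{a\in\mathcal W}\mathrm{AMSE}(a;\theta)}{\mathrm{AMSE}(\Pi_Sv;\theta)}\ge1+\gamma^2-\varepsilon.
$$
For large $k$ we have $n\ge k/(2\ell)$, so we may take $c_\varepsilon=\eta^2/(8\ell)$. Lemma 3 and (5) bound the condition number of $Q$, and also $|\delta|=|A^{-1}\theta|$, in terms of $\varepsilon$. ∎

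## Appendix B

This appendix verifies the two scalar inequalities used in Theorem 2.

**Lemma 6.** *For every unit $z$, $\frac2\pi(s+x\arcsin x)\ge H_{\gamma_{\rm com}}(z)$.*

*Proof.* The left side is a mean of widths of boxes, so it is at least $x$. This settles the second case of (11).

For the first case, write $\gamma=\gamma_{\rm com}$. Then $r=\pi/4+1/\pi$ and $r-\gamma=2/\pi$. With $x=\sin\psi$ and $\psi_0=\arccos(\gamma/r)$, we must show that
$$
F(\psi)=\frac2\pi(\cos\psi+\psi\sin\psi)-r+\gamma\cos\psi\ge0\quad\text{on }[0,\psi_0].
$$
We have $F(0)=0$, and $F(\psi_0)\ge0$ by the second case. In
$$
F'(\psi)=\Big(\frac2\pi\,\psi\cot\psi-\gamma\Big)\sin\psi
$$
the first factor is decreasing. So $F'$ can change sign only from positive to negative, and $F$ attains its minimum at an endpoint. ∎

The logarithmic derivative of $\phi^2/\bar\Phi$ is $\phi(t)/\bar\Phi(t)-2t$. It is strictly decreasing, because the normal hazard rate has derivative below one. It is positive at $0.60$ and negative at $0.62$. So $\kappa$ is attained at a unique $t_0\in(0.60,0.62)$. Numerically, $t_0\approx0.612$, $\kappa\approx0.4049$ and $\gamma_{\rm foc}\approx0.2777$.

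Put $p_0=\bar\Phi(t_0)$ and
$$
J(p)=\begin{cases}\sqrt{\kappa p},&0\le p\le p_0,\\\phi(\bar\Phi^{-1}(p)),&p_0\le p\le1/2.\end{cases}
$$

**Lemma 7.** *The function $J$ is continuous. Each point $(p,J(p))$ equals $(q\bar\Phi(t),\sqrt q\,\phi(t))$ for some $q\in[0,1]$ and $t\ge0$. Moreover, $J(p)^2+\gamma_{\rm foc}J(p)\ge p(1-p)$ on $[0,1/2]$.*

*Proof.* Continuity follows from $\kappa p_0=\phi(t_0)^2$. For the representation, take $(q,t)=(p/p_0,t_0)$ on the first piece and $(q,t)=(1,\bar\Phi^{-1}(p))$ on the second.

On the first piece, the inequality follows from
$$
\gamma_{\rm foc}\ge\sqrt{p/\kappa}\,(1-\kappa-p).
$$
The right side is maximized over $p\ge0$ at $p_*=(1-\kappa)/3$, where it equals $\gamma_{\rm foc}$.

On the second piece, $J'(p)=t\in[0,t_0]$. The derivative of $J^2+\gamma_{\rm foc}J-p(1-p)$ is therefore
$$
(2J+\gamma_{\rm foc})\,t-(1-2p).
$$
Here $1-2p\le2\phi(0)t\le0.8\,t$, while $2J+\gamma_{\rm foc}\ge2\phi(0.62)+0.27>0.9$. The derivative is nonnegative, so the inequality extends from $p_0$ to $1/2$. ∎
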